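\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPTfree}{\operatorname{OPT}_{\mathrm{free}}}
\newcommand{\OPTcard}{\operatorname{OPT}_{\mathrm{card}}}
\newcommand{\OPTshift}{\operatorname{OPT}_{D}^{-}}
\newcommand{\OPTstandard}{\operatorname{OPT}_{D}}
\newcommand{\cost}{\operatorname{cost}_{D}^{-}}
\newcommand{\udiam}{u_T^{\mathrm{diam}}}

\title{Dasgupta's Objective by Edge Deletion: Short Proofs for the
Price of the Cardinality Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dasgupta's objective labels each cluster of a hierarchy by its
cardinality.  Sun recently measured the price of this labeling against
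the best ultrametric that dominates the shortest-path metric of the
similarity graph.  On $n$ vertices the price is at most $(2n-1)/3$, a
value attained by the complete graph.  It is also at most the sum of a
hereditary fragmentation profile, and this bound has the correct
logarithmic order on complete binary trees.  We give shorter,
self-contained proofs of these theorems and of the accompanying normal
forms, with the same hypotheses and conclusions.  Deleting the edges of
a graph one at a time produces a hierarchy that is already binary and
connected, so only the order of deletion has to be chosen.  Deleting
long edges first gives both normal forms.  Repeatedly isolating a vertex
of least weighted degree gives the factor $(2n-1)/3$.  Deleting balanced
cuts in rounds gives the fragmentation bound.  The proofs also show that
uniformly weighted cliques are the only extremal instances, and that the
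balanced cuts need not have connected sides.
\end{abstract}

\begin{IEEEkeywords}
hierarchical clustering, Dasgupta cost, dominating ultrametric, edge
deletion, smallest-last ordering, balanced cut
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

In Dasgupta's model of hierarchical clustering, separating two similar
points inside a cluster $S$ costs their similarity times
$|S|$~\cite{Dasgupta2016}.  The labels $|S|-1$ define an
ultrametric~\cite{RoyPokutta2017}.  When all clusters are connected in
the similarity graph $G$, this ultrametric dominates the shortest-path
metric $d_G$.  Sun~\cite{Sun2026} asked how much is lost by insisting on
cardinality labels.  The loss is the ratio of $\OPTcard$, the least cost
of a dominating ultrametric with these labels, to $\OPTfree$, the least
cost of any dominating ultrametric.

Sun's answer consists of three main results, with the third designated
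as the principal one.  The development in~\cite{Sun2026} starts from two
connectedification lemmas.  Each takes a hierarchy, breaks its clusters
into components, checks that the pieces are nested, and restores a binary
tree by means of spanning trees of quotient graphs.  This repair can be
avoided.  Removing one edge splits at most one component, and splits it
in two, so every order of the edges defines a connected binary hierarchy
(Lemma~\ref{lem:deletion}).

We prove all three results by choosing three orders.
\begin{enumerate}
    \item \emph{Normal forms.}
    Given an ultrametric, delete the edges from longest to shortest.
    This one argument yields both connectedification lemmas and shows
    that $\OPTcard$ is the shifted Dasgupta optimum
    (Lemma~\ref{lem:normal} and Corollary~\ref{cor:normal}).

    \item \emph{The exact worst-case gap.}
    Delete the edges at a vertex of least weighted degree, and repeat.
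    Since a minimum is at most an average, one summation gives
    \[
    \OPTcard\le\frac{2n-1}{3}\,\OPTfree .
    \]
    Counting triples shows that the clique attains equality
    (Theorem~\ref{thm:sharp}).

    \item \emph{The fragmentation bound and its tightness.}
    Delete balanced cuts in rounds, one round for each size scale.  Each
    round contributes one term of the profile
    (Theorem~\ref{thm:fragmentation}).  An edge count and an explicit
    ultrametric show that the bound has the right order on complete
    binary trees (Theorem~\ref{thm:tree}).
\end{enumerate}

The three arguments are independent of one another and use no outside
theorem.  Apart from Remarks~\ref{rem:equality}
and~\ref{rem:partitions}, the results are Sun's, and the contribution of
this paper lies in the proofs.

Section~\ref{sec:related} credits the ingredients and compares the
proofs with earlier ones.  Section~\ref{sec:preliminaries} gives the
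definitions and Section~\ref{sec:deletion} the deletion lemma.
Sections~\ref{sec:normal}--\ref{sec:fragmentation} treat the three
orders in turn.

\section{Related Work}
\label{sec:related}

The closest work is~\cite{Sun2026}, whose notation we keep.  Its proof
of the sharp gap evaluates a pair sum by induction over tree shapes,
labels the leaves of a fixed tree at random, and then applies
connectedification.  Its proof of the fragmentation bound builds the
whole hierarchy first, sorts the clusters by scale, and shows that each
scale is an antichain.

A second route to the factor $(2n-1)/3$ passes through the work of
Moseley and Wang~\cite{MoseleyWang2023}.  If $W$ is the total weight,
their reward guarantee of $(n-2)W/3$ is equivalent to a shifted cost of
at most $(2n-1)W/3$.  It holds in expectation for a random hierarchy,
which must still be made connected.  It also holds for average linkage,
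whose clusters are connected, but the work then lies in the
merge-by-merge analysis of that algorithm.  We need neither result.

The construction in Lemma~\ref{lem:deletion} is known as an
edge-partition tree.  H\o gemo et al.\ proved that optimal hierarchies
of connected unweighted graphs have connected clusters, and they
expressed the Dasgupta optimum through such
trees~\cite{HogemoEtAl2021}.  Our lemma is the easy direction of their
correspondence, stated with weights.  Processing edges by length is the
classical construction of single
linkage~\cite{Kruskal1956,GowerRoss1969}.

Repeated removal of a vertex of least degree is the smallest-last
ordering of Matula and Beck~\cite{MatulaBeck1983}.  G\k{a}sieniec et
al.\ split off one leaf at a time to satisfy a third of a given set of
rooted triplets~\cite{GasieniecEtAl1999}, and the rule in
Theorem~\ref{thm:sharp} is a graph analogue of theirs.  Charikar,
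Chatziafratis, and Niazadeh peel off vertices of high degree for the
dissimilarity objective~\cite{CCN2019}.

The lower bounds also use known ways of counting.  Dasgupta showed that
all binary hierarchies of a clique have the same
cost~\cite{Dasgupta2016}, and the count by triples appears in Wang and
Wang~\cite{WangWang2018}.  Writing the cost as a sum over size
thresholds is due to Charikar and
Chatziafratis~\cite{CharikarChatziafratis2017}.
Table~\ref{tab:comparison} lists the steps that these ingredients
replace.

\begin{table*}[t]
\caption{Ingredients of the earlier and the present proofs.}
\label{tab:comparison}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}p{0.22\textwidth}p{0.40\textwidth}p{0.31\textwidth}@{}}
\hline
Result in~\cite{Sun2026} & Earlier proof & Proof given here \\
\hline
Normal forms (Lemmas 1, 3)
& Two nested families of components, each made binary through spanning
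trees of quotient graphs
& Delete edges from longest to shortest \\
Sharp gap (Theorem 7)
& Inductive pair identity, random labeling, connectedification
& Sum the minimum-degree inequality; count triples \\
Fragmentation (Theorem 9)
& Recursive hierarchy, scale families, antichain argument, regrouping of
the cost
& One size invariant, kept through the rounds \\
Tight example (Theorem 14)
& Centroid, connectedification, leaf-depth identity, Kraft's inequality,
a recurrence for the free cost
& A most balanced edge, an edge count, an explicit ultrametric \\
\hline
\end{tabular}
\end{table*}

\section{Preliminaries}
\label{sec:preliminaries}

Throughout, $G=(V,E,w)$ is a connected graph on $n\ge2$ vertices with
positive edge weights of total $W$.  The distance $d_G$ counts the edges
of a shortest path and ignores the weights.  A set $S\subseteq V$ is
\emph{connected} if $G[S]$ is.  An \emph{ultrametric} is a metric $u$ on
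$V$ with $u(x,y)\le\max\{u(x,z),u(z,y)\}$ for all $x,y,z$.

A \emph{hierarchy} $T$ is a rooted tree with leaf set $V$ in which every
internal node has two children.  Its \emph{clusters} are the leaf sets
below its nodes, and $T$ is \emph{connected} if all its clusters are.
Let $C_T(x,y)$ be the smallest cluster containing $x$ and $y$, and put
\begin{align*}
h_T(x,y)&:=|C_T(x,y)|-1,\\
\udiam(x,y)&:=\operatorname{diam}_{d_G}C_T(x,y).
\end{align*}
Both are ultrametrics, because $C_T(x,z)$ and $C_T(z,y)$ are nested and
the larger one contains $C_T(x,y)$.  A connected set $S$ has diameter at
most $|S|-1$, so
\begin{equation}
d_G\le\udiam\le h_T\qquad\text{for connected }T.
\label{eq:domination}
\end{equation}

For an edge $e=xy$ we write $u(e)$ for $u(x,y)$ and $C_T(e)$ for
$C_T(x,y)$.  The shifted Dasgupta cost is
\[
\cost(T):=\sum_{e\in E}w_eh_T(e).
\]
Its minimum over all hierarchies is $\OPTshift$, and the standard
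Dasgupta optimum is $\OPTstandard=\OPTshift+W$.  The two quantities to be
compared are
\begin{align*}
\OPTcard&:=\min\bigl\{\cost(T):h_T\ge d_G\bigr\},\\
\OPTfree&:=\inf\Bigl\{\sum_{e\in E}w_eu(e):
u\ge d_G\text{ an ultrametric}\Bigr\},
\end{align*}
where domination is required on all pairs.  Since $d_G(e)=1$ on edges,
the definitions and \eqref{eq:domination} give, for every connected $T$,
\begin{equation}
W\le\OPTfree\le\OPTcard\le\cost(T).
\label{eq:chain}
\end{equation}
To bound the ratio $\OPTcard/\OPTfree$ by $c$, it therefore suffices to
find one connected hierarchy of cost at most $cW$.

\section{Connected Hierarchies from Edge Deletion}
\label{sec:deletion}

Delete the edges of $G$ one at a time.  Let $S_e$ be the vertex set of
the component that contains $e$ just before $e$ is deleted, and call
$w_e(|S_e|-1)$ the \emph{charge} of $e$.

\begin{lemma}[Edge deletion]
\label{lem:deletion}
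For every deletion order there is a connected hierarchy $T$ with
$C_T(e)\subseteq S_e$ for all $e\in E$.  In particular, $\cost(T)$ is at
most the total charge.
\end{lemma}

\begin{IEEEproof}
The only component at the start is $V$, and the components at the end
are the singletons.  Each deletion either leaves the vertex sets of the
components unchanged or splits one of them in two.  The sets that occur
are therefore the clusters of a hierarchy $T$, and each is connected in
$G$.  The cluster $S_e$ contains both ends of $e$, so it contains
$C_T(e)$.
\end{IEEEproof}

\section{Normal Forms and Equivalence}
\label{sec:normal}

The first order proves \cite[Lemmas 1 and 3]{Sun2026} together.

\begin{lemma}[Longest edges first]
\label{lem:normal}
For every ultrametric $u$ on $V$ there is a connected hierarchy $T$ such
that, for all $e\in E$:
\begin{enumerate}
    \item if $u\ge d_G$, then $\udiam(e)\le u(e)$;
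    \item if $u=h_H$ for a hierarchy $H$, then
    $C_T(e)\subseteq C_H(e)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:deletion} to the edges in nonincreasing order of
$u$.  Any two vertices of $S_e$ are joined by a path of edges $f$ with
$u(f)\le u(e)$.  The ultrametric inequality along this path gives
\begin{equation}
u(a,b)\le u(e)\qquad\text{for all }a,b\in C_T(e).
\label{eq:small-diameter}
\end{equation}
This proves the first claim.  For the second, let $e=xy$ and
$z\notin C_H(e)$.  Then $C_H(x,z)$ strictly contains $C_H(e)$, so
$u(x,z)>u(e)$, and \eqref{eq:small-diameter} shows that
$z\notin C_T(e)$.
\end{IEEEproof}

\begin{corollary}[Common normal form]
\label{cor:normal}
With both minima taken over connected hierarchies,
\begin{align*}
\OPTfree&=\min_T\sum_{e\in E}w_e\udiam(e),\\
\OPTshift=\OPTcard&=\min_T\cost(T).
\end{align*}
\end{corollary}

\begin{IEEEproof}
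Each $\udiam$ is feasible for the free problem, and by the first claim
of Lemma~\ref{lem:normal} no feasible $u$ is cheaper than all of them.
Next, $\OPTshift\le\OPTcard\le\min_T\cost(T)$ by the definitions and
\eqref{eq:chain}.  The second claim, applied to a hierarchy $H$ that
attains $\OPTshift$, gives $\min_T\cost(T)\le\OPTshift$.
\end{IEEEproof}

\section{The Exact Worst-Case Gap}
\label{sec:sharp}

The second order proves \cite[Theorem 7 and Corollary 8]{Sun2026}.

\begin{theorem}[Sharp gap]
\label{thm:sharp}
Every connected weighted graph on $n\ge2$ vertices satisfies
\[
1\le\frac{\OPTcard}{\OPTfree}\le\frac{2n-1}{3},
\qquad
\frac{\OPTstandard}{\OPTfree}\le\frac{2(n+1)}{3}.
\]
The unweighted clique $K_n$ attains both upper bounds.
\end{theorem}

\begin{IEEEproof}
Put $G_n:=G$.  For $m=n,\ldots,1$, choose a vertex $v_m$ of least
weighted degree $\delta_m$ in $G_m$, delete its edges, and put
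$G_{m-1}:=G_m-v_m$.  The graph $G_m$ has $m$ vertices and total weight
$\delta_1+\cdots+\delta_m$.  Its least degree is at most its average
degree, so
\begin{equation}
m\delta_m\le2(\delta_1+\cdots+\delta_m).
\label{eq:degree}
\end{equation}
Write $D:=\sum_m m\delta_m$.  Summing \eqref{eq:degree} over $m$ gives
\[
D\le2\sum_{i=1}^n(n+1-i)\delta_i=2(n+1)W-2D,
\]
that is, $D\le2(n+1)W/3$.  An edge deleted with $v_m$ has $|S_e|\le m$.
Lemma~\ref{lem:deletion} thus gives a connected hierarchy with
\[
\cost(T)\le D-W\le\frac{2n-1}{3}\,W.
\]
The stated inequalities follow from \eqref{eq:chain} and
$\OPTstandard\le\cost(T)+W$.

On $K_n$ the metric $d_G$ is itself an ultrametric, so
$\OPTfree=W=\binom n2$.  In any hierarchy, $h_T(x,y)$ for $x\ne y$ is one
plus the number of other vertices in $C_T(x,y)$.  The smallest cluster
containing three given vertices splits them into a pair and a singleton.
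Hence exactly two of their three pairs have the remaining vertex in
their cluster, and
\[
\cost(T)=\binom n2+2\binom n3=\frac{2n-1}{3}\,W
\]
for every $T$.  Both upper bounds are therefore attained.
\end{IEEEproof}

\begin{remark}[The equality case]
\label{rem:equality}
Only cliques with constant weight attain either upper bound.  Indeed,
equality forces equality in \eqref{eq:degree} for every $m$, so within
each $G_m$ all weighted degrees agree.  Give nonedges weight $0$, and
suppose that $m\ge3$ and all pairs of $G_{m-1}$ have the same weight $c$,
as is trivially true for $m=3$.  Then $v_m$ has a common weight $c'$ to
the other vertices of $G_m$.  Comparing degrees gives
$(m-1)c'=(m-2)c+c'$, so $c'=c$, and induction completes the argument.
\end{remark}

\section{The Hereditary Fragmentation Bound}
\label{sec:fragmentation}

The third order proves the principal theorem
\cite[Theorem 9]{Sun2026}.  Fix $\alpha\in(0,1/2]$ and let
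\[
q:=1-\alpha,\qquad N:=n-1,\qquad J:=\lfloor\log_{1/q}N\rfloor,
\]
so that $q^{J+1}N<1\le q^JN$.  Let $W(S)$ be the total weight of $G[S]$,
and let $w(A,B)$ be the weight of the edges between disjoint sets $A$ and
$B$.  A \emph{fragmentation} of a connected set $S$ with $|S|\ge2$ is a
partition of $S$ into two nonempty connected sets $A,B$ with
\begin{equation}
\max\{|A|,|B|\}-1\le q(|S|-1).
\label{eq:balance}
\end{equation}
Define
\[
\operatorname{frag}_\alpha(S):=\min_{(A,B)}\frac{(|S|-1)\,w(A,B)}{W(S)},
\]
where the minimum runs over the fragmentations of $S$ and is $+\infty$
if there are none.  For $0\le j\le J$, let $\kappa_j$ be the largest
value of $\operatorname{frag}_\alpha(S)$ over connected sets $S$ with
\begin{equation}
q^{j+1}N<|S|-1\le q^jN,
\label{eq:scale}
\end{equation}
and let $\kappa_j:=0$ if no such set exists.

\begin{theorem}[Fragmentation bound]
\label{thm:fragmentation}
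If $\kappa_0,\ldots,\kappa_J$ are finite, then some connected hierarchy
$T$ satisfies $\cost(T)\le W\sum_{j=0}^J\kappa_j$, and hence
\[
\frac{\OPTcard}{\OPTfree}\le\sum_{j=0}^J\kappa_j .
\]
\end{theorem}

\begin{IEEEproof}
Delete edges in rounds $j=0,\ldots,J$, maintaining $|S|-1\le q^jN$ for
every component $S$ at the start of round $j$.  This holds for $j=0$.
In round $j$, take each component $S$ that satisfies \eqref{eq:scale}
and delete the edges across an optimal fragmentation $(A,B)$ of it.  By
\eqref{eq:balance}, the size bound then holds for $j+1$.  The edges
deleted from $S$ are charged at most
\[
(|S|-1)\,w(A,B)\le\kappa_jW(S)
\]
in total.  Components are disjoint, so the round is charged at most
$\kappa_jW$.  No edge survives round $J$, because $q^{J+1}N<1$.  Now
apply Lemma~\ref{lem:deletion} and \eqref{eq:chain}.
\end{IEEEproof}

\begin{remark}[Arbitrary partitions]
\label{rem:partitions}
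The proof uses neither the connectedness of the parts nor their number.
It applies unchanged if a fragmentation may be any partition of $S$ into
sets $A$ with $|A|-1\le q(|S|-1)$, and $w(A,B)$ is replaced by the weight
between different parts.  The resulting profile is no larger than the
original one.  It is also always finite, since the partition into
singletons is allowed.
\end{remark}

\begin{corollary}[Power-law profiles]
\label{cor:profiles}
Suppose that $\operatorname{frag}_\alpha(S)\le K(|S|-1)^\gamma$ for all
connected $S$ with $|S|\ge2$.  Then
\[
\frac{\OPTcard}{\OPTfree}\le
\begin{cases}
K(J+1), & \gamma=0,\\
Kq^{-\eta}/(1-q^\eta), & \gamma=-\eta<0,\\
KN^\gamma/(1-q^\gamma), & \gamma>0.
\end{cases}
\]
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:scale} and $q^JN\ge1$, the term $\kappa_j$ is at most $K$,
$Kq^{\eta(J-j-1)}$, and $KN^\gamma q^{\gamma j}$ in the respective cases.
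Sum over $j$.
\end{IEEEproof}

To apply the uniform case to trees, we need the following standard fact.

\begin{lemma}[A most balanced edge]
\label{lem:balanced}
A tree on $m\ge2$ vertices with all degrees at most $\Delta$ has an edge
whose two sides $A,B$ satisfy
\[
\max\{|A|,|B|\}-1\le(1-1/\Delta)(m-1).
\]
\end{lemma}

\begin{IEEEproof}
Choose an edge with sides $|A|\le|B|$ such that $|A|$ is as large as
possible, and let $c$ be its end in $B$.  Every other edge at $c$ has one
side containing $A\cup\{c\}$, so by maximality its opposite side has at
most $|A|$ vertices.  Thus $m-1\le\Delta|A|$, and the claim follows from
$|B|-1=m-1-|A|$.
\end{IEEEproof}

The last statement is \cite[Theorem 14]{Sun2026}.

\begin{theorem}[Logarithmic gap on binary trees]
\label{thm:tree}
Let $G$ be the unweighted complete binary tree of height $h\ge1$, with
$n=2^{h+1}-1$ vertices and all degrees at most $3$.  Then
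$\operatorname{frag}_{1/3}(S)\le1$ for every connected $S$ with
$|S|\ge2$, and
\[
\frac{\OPTcard}{\OPTfree}=\Theta(\log n).
\]
\end{theorem}

\begin{IEEEproof}
A connected set has $W(S)=|S|-1$, and Lemma~\ref{lem:balanced} with
$\Delta=3$ gives it a fragmentation with $w(A,B)=1$.  This proves the
first claim and, by Corollary~\ref{cor:profiles}, the upper bound.

Let $T$ be any hierarchy and let $t\in\{1,\ldots,n\}$.  The maximal
clusters of size at most $t$ partition $V$ into at least $n/t$ parts.
Since $G$ is connected, at least $n/t-1$ edges join different parts, and
each of them has $h_T(e)\ge t$.  Summing over $t$ gives
\begin{equation}
\OPTcard\ge\sum_{t=1}^n\Bigl(\frac nt-1\Bigr)\ge n(\ln n-1).
\label{eq:card-lower}
\end{equation}

For $x\ne y$, let $u(x,y)$ be twice the height of their lowest common
ancestor in the rooted tree $G$ itself, where leaves have height $0$.
The path through that ancestor shows that $u\ge d_G$.  Moreover, $u$ is
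an ultrametric, because the higher of the lowest common ancestors of
$x,z$ and of $z,y$ is an ancestor of both $x$ and $y$.  Exactly
$2^{h-r+1}$ edges have their upper end at height $r$, so
\begin{equation}
\OPTfree\le\sum_{r=1}^h2r\cdot2^{h-r+1}<2^{h+3}=4(n+1).
\label{eq:free-upper}
\end{equation}
Dividing \eqref{eq:card-lower} by \eqref{eq:free-upper} gives the lower
bound.
\end{IEEEproof}

\section{Discussion and Limitations}
\label{sec:discussion}

The main saving is that no hierarchy is ever repaired.  In particular,
Section~\ref{sec:normal} is not used later.  Each of
Theorems~\ref{thm:sharp} and~\ref{thm:fragmentation} depends only on
\eqref{eq:chain} and Lemma~\ref{lem:deletion}, and both lower-bound
counts hold for all hierarchies, connected or not.

For Theorem~\ref{thm:fragmentation}, the cuts and the estimate at each
scale are those of~\cite{Sun2026}.  What changes is the order in which
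the cuts are made.  The sets of one scale now appear together as
components of one graph, so their disjointness needs no argument, and
Remark~\ref{rem:partitions} comes at no extra cost.

The intermediate estimate \eqref{eq:card-lower} has leading term
$n\ln n$, whereas Kraft's inequality gives $n\log_2n$
in~\cite{Sun2026}.  The statement of Theorem~\ref{thm:tree} is
unaffected.  We have not revisited the secondary energy and density
estimates of~\cite{Sun2026} or its algorithm for weighted trees.

\section{Conclusion}
\label{sec:conclusion}

Every edge order of a connected graph defines a connected binary
hierarchy.  Ordering by ultrametric length, by least weighted degree,
and by size scale yields, respectively, Sun's normal forms, the sharp
factor $(2n-1)/3$, and the hereditary fragmentation bound.  Direct counts
supply the matching examples.

\end{document}
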